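\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Sharp Exploration Threshold for Greedy GLR Sampling of Gaussian Streams with a Change at Time Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent reads one of $M$ Gaussian streams per step, and at time zero the mean of one stream shifts by an unknown amount. Kartzman, Hawkins and Hale read the stream with the largest two-sided Generalized Likelihood Ratio (GLR) statistic, except on random exploration steps. We study how far this exploration can be cut. If the agent explores exactly when all statistics are at most $h$, there is a sharp threshold at $h=1/2$, which corresponds to the critical constant for slow points of Brownian motion. Below it, the expected delay is a constant fraction of the average run length. At and above it, the unchanged streams are almost surely read only finitely often. The expected delay is still a power of the run length just above $1/2$, but for large $h$ it is within an additive constant of the single-stream GLR delay $D$. Exploration scheduled independently of the data adds at least order $\log D$ to the delay. For schedules that decay with the age of the estimated change-point, we find the added delay up to an additive constant. The $D^{2/3}$ term of Kartzman et al.\ is tight for their schedule, and every summable decaying schedule that is positive at age two replaces it by $O(1)$, with no minimum shift size. Our upper bounds do not cover the worst-case change-point.
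\end{abstract}

\section{INTRODUCTION}

A monitor that can read only one of several data streams at a time has to decide when to give up on a stream. When the post-change law is known, there is a simple answer. The CUSUM statistic of an unchanged stream keeps returning to zero, and moving on at those times adds only a constant to the detection delay \cite{xmm}.

When neither the size nor the sign of the shift is known, the usual statistic is the Generalized Likelihood Ratio (GLR). The algorithm Decaying-$\epsilon$-FOCuS of Kartzman, Hawkins and Hale \cite{khh} reads the stream with the largest GLR statistic. It explores with a probability that decays with the age of the estimated change-point. For a change at time zero, they bound its delay by the single-stream delay $D$ plus a term of order $D^{2/3}$. The bound is approximate, because one step replaces the GLR change-point estimate by the CUSUM estimate. They leave the tightening of the lower-order terms open.

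The $D^{2/3}$ term is the cost of exploration, so we ask how much exploration is needed. The answer depends on how \emph{small} the GLR statistic of an unchanged stream can be. This statistic never returns to zero, and its lower limit is exactly $1/2$. A changed stream that has been left with a smaller value may therefore never be chosen by the greedy rule again.

We prove the following for Gaussian streams, the two-sided GLR statistic, and a change at time zero.
\begin{enumerate}
\item The analogue of the CUSUM rule, which leaves a stream when its statistic falls to a level $h$, has a sharp threshold at $h=1/2$ (Theorem~\ref{thm:level}). For $h<1/2$, detection takes as long as a false alarm, up to a constant factor. For $h\ge1/2$, the added delay is almost surely bounded. Its mean is a power of the run length for $h$ near $1/2$, and is bounded for large $h$.
\item If exploration is scheduled independently of the data, the least possible added delay has order $\log D$, even when the schedule is tuned to the true shift. No fixed warm start prevents a delay of the order of the run length (Theorem~\ref{thm:clock}).
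\item For every decaying age-based schedule that is positive at age two, we find the added delay up to an additive constant (Theorem~\ref{thm:age}). For the schedule of \cite{khh} it is $(\frac32+o(1))(M-1)D^{2/3}$, and no CUSUM approximation is needed. For summable schedules it is bounded, for every nonzero shift.
\end{enumerate}
The lower bounds on the delay also hold for its supremum over change-points. The upper bounds, like those of \cite{khh}, concern only the change at time zero.

\paragraph*{Related Literature}
For known laws, \cite{xmm} prove second-order optimality of the CUSUM rule above. Also for known laws, \cite{dosszhu} show that a greedy rule based on Shiryaev statistics adds $O(1)$ to the delay for a change at time zero, and they suggest that exploration may be unnecessary. Theorems~\ref{thm:level} and~\ref{thm:clock} show that neither rule carries over to the two-sided GLR statistic. An unknown shift with known sign and minimum size is treated in \cite{xumei}, and a finite parameter set with constant exploration in \cite{gopalan}. First-order optimality under Lorden's criterion is proved in \cite{vfm} for finite parameter sets and in \cite{huang} for known laws on an unknown set of streams. That criterion is stronger than ours, but those models exclude arbitrarily small shifts. Without a minimum shift, the best bound we know in the literature is that of \cite{khh}.

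The constant $1/2$ has classical sources. A random walk with unit variance leaves the region $|x|\le c\sqrt n$ in finite expected time exactly when $c<1$ \cite{bf,crt}. Brownian motion has slow points, after which it stays within such a region for a while \cite{kahane}. They exist for $c>1$ and not for $c<1$ \cite{davis,gp}, and they do not exist for $c=1$ \cite{bb}. Proposition~\ref{prop:floor} is a quantitative random-walk counterpart of these results, with $h=c^2/2$. Its proof uses the argument by Wald's identity from \cite{bf,crt}, and a dyadic construction in the spirit of \cite{kahane}. We have not seen slow points applied to stream selection before.

\paragraph*{Notation}
We write $[n]=\{1,\dots,n\}$, and $\Phi$ for the standard normal distribution function. A \emph{window} is a set of consecutive observations of one stream. Its \emph{score} is the absolute value of its sum divided by the square root of its length. Asymptotic notation refers to the detection threshold $\lambda\to\infty$ with all other parameters fixed, unless stated otherwise.

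\section{PROBLEM FORMULATION AND BACKGROUND}

\subsection{Problem Formulation}
There are $M\ge2$ streams, and $X_i^{(m)}$ is the $i$th observation of stream $m$. At time $t$ the agent uses the past, and possibly independent randomization, to choose a stream $A_t$. It then reads the next unread observation of that stream. Let $\mathcal F_t$ be the history up to time $t$, and let $N_t^{(m)}$ be the number of observations read from stream $m$.

\begin{assumption}\label{ass:model}
All observations are independent. Those of stream $1$ are $\mathcal N(\mu,1)$ with $\mu\ne0$, and all others are $\mathcal N(0,1)$. The agent does not know which stream has changed.
\end{assumption}

This is the change at time zero that \cite{khh} use as a surrogate for the worst case. We write $\Prob,\E$ for this model and $\Prob_\infty,\E_\infty$ for the model with no change. We put
\[
\Lambda=M(1+\mu^{-2}).
\]

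\subsection{The GLR Stopping Rule}
For a stream with partial sums $S_n$, let $U_0=0$ and
\[
U_n=\max_{0\le k<n}\frac{(S_n-S_k)^2}{2(n-k)},\qquad
\sigma_\lambda=\inf\{n:U_n\ge\lambda\}.
\]
A superscript $(m)$ indicates the stream. At time $t$, stream $m$ has statistic $T_t^{(m)}=U^{(m)}_{N_t^{(m)}}$. With $T_t=\max_mT_t^{(m)}$, the alarm time is
\[
\tau_\lambda=\inf\{t:T_t\ge\lambda\}.
\]
For the analysis, we let sampling continue after the alarm.

The single-stream delay and the single-stream average run length (ARL) are
\[
D_\lambda=\E\sigma^{(1)}_\lambda\sim\frac{2\lambda}{\mu^2},\qquad
\Gamma_\lambda=\E\sigma^{(2)}_\lambda\asymp\frac{e^\lambda}{\sqrt\lambda};
\]
see \cite{sv}. We study the \emph{excess delay} $\Delta_\lambda$ and the number $W_\lambda$ of observations spent on unchanged streams:
\[
\Delta_\lambda=\E\tau_\lambda-D_\lambda,\qquad
W_\lambda=\tau_\lambda-N^{(1)}_{\tau_\lambda}.
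\]

\section{THE GREEDY GLR ALGORITHMS}

The \emph{leader} $M_t$ is a stream that maximizes $T_t^{(m)}$, with ties broken uniformly. Let $k$ be the smallest maximizer in the leader's statistic. The change-point estimate $\hat\nu_t$ is the time at which the leader's $k$th observation was read. It is $0$ if $k=0$ or if the leader is unread.

Each step either \emph{exploits}, taking $A_t=M_{t-1}$, or \emph{explores}. We consider three ways to trigger exploration.

\paragraph*{Level rules}
Fix $h\ge0$. Step $t$ explores exactly when $T_{t-1}\le h$, and then reads a uniformly chosen stream. Thus the agent stays on a stream until its statistic is at most $h$, and then draws a stream afresh.

\paragraph*{Clock rules}
The exploration times, and the streams read at those times, are drawn independently of the observations. Their law is invariant under relabelling the streams. Examples are $\epsilon_t$-greedy sampling with a deterministic sequence $\epsilon_t$, warm starts, and round-robin exploration in a random order.

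\paragraph*{Age rules}
Fix a nonincreasing function $g:\{1,2,\dots\}\to[0,1]$. Step $t$ explores with probability
\[
\epsilon_t=g(t-\hat\nu_{t-1}),
\]
and then reads a uniformly chosen stream. We put $H(n)=\sum_{k=1}^ng(k)$. Gaussian-Decaying-$\epsilon$-FOCuS \cite{khh} is the age rule with $g(k)=\min\{1,Mk^{-1/3}\}$.

\section{PERFORMANCE GUARANTEES}

Assumption~\ref{ass:model} holds throughout. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Rule-Independent Results}

Theorem 1 of \cite{khh} bounds the ARL below by $\Gamma_\lambda/M$, and their simulations suggest that the factor $1/M$ is unnecessary. This is so for every sampling rule.

\begin{prop}\label{prop:any}
For every sampling rule and every $\lambda>0$,
\begin{gather}
\Gamma_\lambda\le\E_\infty\tau_\lambda\le M\Gamma_\lambda,\nonumber\\
\Gamma_\lambda\,\Prob(A_{\tau_\lambda}\ne1)\le\E W_\lambda\le(M-1)\Gamma_\lambda,\label{eq:wrong}\\
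(1-D_\lambda/\Gamma_\lambda)\,\E W_\lambda\le\Delta_\lambda\le\E W_\lambda.\label{eq:excess}
\end{gather}
\end{prop}

Hence an upper bound on $\Delta_\lambda$ compares the algorithm with a single-stream procedure whose ARL is no larger.

Call $n\ge0$ an \emph{$h$-low time} of a stream if $U_n\le h$. The next result describes the low times of an unchanged stream.

\begin{prop}\label{prop:floor}
Consider a stream of independent $\mathcal N(0,1)$ observations, and let $Q_n=\sum_{i=0}^n\Prob(U_i\le h)$.
\begin{enumerate}
\item[(a)] If $0\le h<1/2$, there are almost surely finitely many $h$-low times, and $\Prob(U_n>h\text{ for all }n\ge1)>0$.
\item[(b)] If $h\ge1/2$, then $Q_n\to\infty$ and $Q_n\ge(n+1)^{1-1/(2h)}$. For all integers $k,n\ge0$,
\[
\Prob(\text{$[n]$ contains fewer than $k$ $h$-low times})\le k/Q_n.
\]
\item[(c)] For every $\theta\in(0,1)$ there are $h>1/2$ and $c_\theta>0$ such that, for all $n\ge1$,
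\[
\Prob(U_j>h\text{ for all }j\in[n])\ge c_\theta n^{-\theta}.
\]
\item[(d)] For every $\alpha\in(0,1)$ and $A>0$ there are $h,C<\infty$ such that, for all $N\ge1$,
\[
\Prob\big(\#\{0\le n<N:U_n\le h\}<N^{1-\alpha}\big)\le CN^{-A}.
\]
\end{enumerate}
In particular, $\liminf_nU_n=1/2$ almost surely.
\end{prop}

\subsection{Level Rule Results}

\begin{thm}\label{thm:level}
Consider the level rule with level $h$.
\begin{enumerate}
\item[(a)] If $h<1/2$, there is $\pi_h>0$, depending only on $h$, such that stream $1$ is never read with probability at least $\pi_h$, and
\[
\E\tau_\lambda\ge\pi_h\Gamma_\lambda\qquad\text{for all }\lambda>0.
\]
\item[(b)] If $h\ge1/2$, then almost surely the unchanged streams are read only finitely often and $\tau_\lambda/\lambda\to2/\mu^2$. Moreover,
\[
\Delta_\lambda=o(\Gamma_\lambda)\qquad\text{and}\qquad
\Delta_\lambda\le\Gamma_\lambda^{1/(2h)+o(1)}.
\]
\item[(c)] For every $\eta\in(0,1)$ there is $h'>1/2$, depending only on $\eta$, such that every $h\le h'$ gives $\Delta_\lambda\ge\Gamma_\lambda^{1-\eta}$ for all large $\lambda$.
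\item[(d)] For every $\delta>0$ there is $h_\delta<\infty$, depending only on $\delta$, such that every $h\ge h_\delta$ gives $\Delta_\lambda\le C\Lambda^{1+\delta}$ for all $\lambda>0$. Here $C$ depends only on $\delta$ and $h$.
\end{enumerate}
\end{thm}

The threshold $1/2$ depends on neither $M$ nor $\mu$. By (b) and (c), there is an interval of levels on which the delay is almost surely logarithmic in the ARL while its mean is a power of the ARL.

\subsection{Clock Rule Results}

\begin{thm}\label{thm:clock}
\begin{enumerate}
\item[(a)] Suppose a clock rule does not depend on $\lambda$ and almost surely explores finitely often. Then $\liminf_{\lambda\to\infty}\E\tau_\lambda/\Gamma_\lambda>0$.
\item[(b)] There is $c_\mu>0$, depending only on $\mu$, such that for all large $\lambda$ every clock rule satisfies
\[
\Delta_\lambda\ge c_\mu(M-1)\log\lambda.
\]
The rule may depend on $\lambda$, $M$ and $\mu$.
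\item[(c)] Let $a\ge200(1+\mu^{-2})$. The clock rule that explores a uniform stream at time $t$ with probability $\min\{1,aM/t\}$, independently over $t$, has $\Delta_\lambda=O(\log\lambda)$.
\end{enumerate}
\end{thm}

The schedule in (c) is the familiar one of \cite{auer}, and it requires a lower bound on $|\mu|$.

\subsection{Age Rule Results}

An age rule avoids the lower bound of Theorem~\ref{thm:clock}. When all statistics are low, two large observations reset the age and so restart exploration. Once the changed stream leads for good, the resets stop.

Call a step \emph{useful} if it explores or reads stream $1$. A greedy rule whose exploration steps read uniform streams is \emph{$(h,p)$-responsive} if, for all $t\ge0$,
\[
\Prob(\text{one of the steps $t+1,t+2,t+3$ is useful}\mid\mathcal F_t)\ge p
\quad\text{on }\{T_t\le h\}.
\]

\begin{prop}\label{prop:stable}
For every $\delta>0$ there is $h_\delta<\infty$ with the following property. For every $(h_\delta,p)$-responsive rule with $p>0$, there is a random time $t_*$ such that $\E t_*\le C\Lambda^{1+\delta}$ and
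\[
M_t=1,\qquad\hat\nu_t\le t_*,\qquad T_t\ge\log t\qquad\text{for all }t\ge t_*.
\]
Here $C$ depends only on $\delta$ and $p$.
\end{prop}

In particular, $\E\sup_t\hat\nu_t\le\E t_*$. This is the quantity for which \cite{khh} use the CUSUM approximation.

\begin{thm}\label{thm:age}
Consider an age rule with $g(2)>0$. For all $\delta>0$ and $\lambda>0$,
\[
0\le\E W_\lambda-\frac{M-1}{M}\,\E H(\tau_\lambda)\le C\Lambda^{1+\delta},
\]
where $C$ depends only on $\delta$ and $g(2)$. Moreover, $\E W_\lambda-\Delta_\lambda\to0$.
\end{thm}

\begin{cor}\label{cor:age}
\begin{enumerate}
\item[(a)] An age rule has $\sup_\lambda\Delta_\lambda<\infty$ if and only if $g(2)>0$ and $\sum_kg(k)<\infty$.
\item[(b)] Gaussian-Decaying-$\epsilon$-FOCuS satisfies
\[
\E\tau_\lambda=D_\lambda+\big(\tfrac32+o(1)\big)(M-1)D_\lambda^{2/3}.
\]
\end{enumerate}
\end{cor}

For example, $g(k)=\mathbf 1\{k\le2\}$ has no tuning parameter and gives $\Delta_\lambda\le C_\delta\Lambda^{1+\delta}$ for all $\lambda$, $M$ and $\mu$. We have made no effort to keep $C_\delta$ small.

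The exponent of $\Lambda$ cannot be less than $1$, by a standard change of measure. Take any sampling rule that is invariant under relabelling and does not depend on $\lambda$, and let $t=\lfloor M/(4\mu^2)\rfloor$. Then $\E_\infty N_t^{(1)}=t/M$, so the KL-divergence of $\Prob_\infty$ from $\Prob$ on $\mathcal F_t$ is $t\mu^2/(2M)\le1/8$. Pinsker's inequality gives $\E N_t^{(1)}\le t/M+t/4\le3t/4$. Since $\tau_\lambda\to\infty$, \eqref{eq:excess} gives $\liminf_\lambda\Delta_\lambda\ge t/4$.

\section{NUMERICAL COMPARISON}

We ran no new simulations, but Theorem~\ref{thm:age} can be compared with those of \cite{khh}. For their schedule, $H(x)\approx\frac32Mx^{2/3}-\frac12M^3$ when $x\ge M^3$. As a heuristic, drop the bounded remainder, replace $D_\lambda$ by $2\lambda/\mu^2$, and replace $\tau_\lambda$ by its mean $x$. For $M=10$ and $\mu=1$ this gives
\[
x=2\lambda+13.5\,x^{2/3}-450.
\]
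The solutions agree closely with the reported ratios of delay to $2\lambda$.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
$\lambda$ & $1000$ & $2000$ & $5000$ & $10000$\\ \hline
$x/(2\lambda)$ & 3.008 & 2.421 & 1.924 & 1.680\\ \hline
Table 1 of \cite{khh}, change at time zero & 3.013 & 2.423 & 1.927 & 1.680\\ \hline
\end{tabular}
\end{center}

\section{CONCLUSION}

For Gaussian streams and a change at time zero, greedy GLR sampling needs exploration, but finitely many well-placed exploration steps suffice. A clock cannot place them. The level of the statistic can, in the almost sure sense, exactly when the level is at least $1/2$. The age of the change-point estimate can do so with bounded excess delay. We have not located the level at which the mean excess of the level rule becomes bounded; Theorem~\ref{thm:level} shows that it is finite and strictly larger than $1/2$. We have also not treated the Bernoulli statistic or later change-points.

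\appendix
\section{PROOFS}\label{sec:proofs}

We drop the subscript $\lambda$ from $\tau,\sigma,W,D,\Gamma$ and $\Delta$.

\subsection{Basic Facts}

In Facts~\ref{fact:max} and~\ref{fact:wald}, $S_n$ is a random walk with $\mathcal N(0,1)$ steps.

\begin{fact}[Maximal inequality]\label{fact:max}
For $x\ge0$, $\Prob(\max_{k\le n}|S_k|>x\sqrt n)\le2e^{-x^2/2}$.
\end{fact}

\begin{fact}[Wald's second identity \cite{crt}]\label{fact:wald}
If $\zeta$ is a stopping time with $\E\zeta<\infty$, then $\E S_\zeta^2=\E\zeta$.
\end{fact}

\begin{fact}[Chernoff bound]\label{fact:chernoff}
Suppose that trial $i$ succeeds with conditional probability at least a constant $p_i$, given the earlier trials. With $m=\sum_{i\le n}p_i$, the probability of fewer than $m/2$ successes in $n$ trials is at most $e^{-m/8}$.
\end{fact}

\begin{fact}[Bass and Burdzy \cite{bb}]\label{fact:bb}
Let $B$ be a standard Brownian motion. Almost surely there are no $r\ge0$ and $u_0>0$ such that $|B_{r+u}-B_r|\le\sqrt u$ for all $u\in[0,u_0]$.
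\end{fact}

We record three elementary tools.

\emph{Restarting.} Let $U^{[i]}$ be the statistic computed from $X_{i+1},X_{i+2},\dots$ alone. It maximizes over fewer windows, so
\begin{equation}\label{eq:restart}
U_{i+j}\ge U_j^{[i]}.
\end{equation}
Hence $\Prob(\sigma>jn)\le\Prob(\sigma>n)^j$. For an unchanged stream, summing over $j$ gives the first bound below, and Markov's inequality gives the second:
\begin{equation}\label{eq:sigma}
\Prob(\sigma\le n)\le n/\Gamma,\qquad\Prob(\sigma>j\lceil2\Gamma\rceil)\le2^{-j}.
\end{equation}

\emph{A large first observation.} One of $|S_n|$ and $|S_n-X_1|$ is at least $|X_1|/2$. Therefore
\begin{equation}\label{eq:first}
U_n\ge X_1^2/(8n)\qquad\text{for }n\ge1.
\end{equation}

\emph{Typical noise.} Let $u_t=\sqrt{12\log t}$. Let $\Omega_t$ be the event that, after the means are subtracted, every window among the first $t$ observations of every stream has score at most $u_t$. A union bound gives
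\begin{equation}\label{eq:omega}
\Prob(\Omega_t^c)\le2Mt^{-4}.
\end{equation}
On $\Omega_t$, such a window has score at most $u_t$ in an unchanged stream. In stream $1$, its score is within $u_t$ of $|\mu|\sqrt w$, where $w$ is its length.

By the Borel--Cantelli lemma, $U_n^{(1)}/n\to\mu^2/2$ almost surely. Also, for $n\ge8\lambda/\mu^2$,
\[
\Prob(\sigma^{(1)}>n)\le\Prob\big(|S_n^{(1)}|<n|\mu|/2\big)\le e^{-n\mu^2/8},
\]
so $\sigma^{(1)}/\lambda$ is uniformly integrable for $\lambda\ge1$. Thus
\begin{equation}\label{eq:lln}
\sigma^{(1)}/\lambda\to2/\mu^2\qquad\text{almost surely and in }L^1.
\end{equation}

\subsection{Rule-Independent Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
We have $N_\tau^{(m)}\le\sigma^{(m)}$, with equality on $\{A_\tau=m\}$. In particular $\tau$ is integrable. Given $\mathcal F_\tau$, the unread observations of stream $m$ are independent and have their original law. By \eqref{eq:restart},
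\[
\E\big[\sigma^{(m)}-N_\tau^{(m)}\mid\mathcal F_\tau\big]\le\mathbf 1\{A_\tau\ne m\}\,\E\sigma^{(m)}.
\]
Taking expectations gives
\begin{equation}\label{eq:each}
\Prob(A_\tau=m)\,\E\sigma^{(m)}\le\E N_\tau^{(m)}\le\E\sigma^{(m)}.
\end{equation}
The same holds under $\Prob_\infty$, where summing over all $m$ gives the ARL bounds. Under $\Prob$, summing over $m\ge2$ gives \eqref{eq:wrong}. Finally, \eqref{eq:each} with $m=1$ and \eqref{eq:wrong} give
\begin{equation}\label{eq:loss}
0\le D-\E N_\tau^{(1)}\le D\,\Prob(A_\tau\ne1)\le D\,\E W/\Gamma.
\end{equation}
Since $\Delta=\E W-(D-\E N_\tau^{(1)})$, this proves \eqref{eq:excess}.
\end{proof}

The next lemma is the main step towards Proposition~\ref{prop:floor}(d).

\begin{lem}\label{lem:rich}
Consider a stream of $\mathcal N(0,1)$ observations. Let $\beta\in(0,1/2]$, and define $K>0$ by $2e^{-K^2/2}=1-2^{-\beta}$. Let $b=2^i$ with $i\ge1$. There is an event $R_i$, determined by $X_{2b+1},\dots,X_{4b}$, with
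\[
\Prob(R_i^c)\le4(32^\beta-1),
\]
on which at least $b^{1-\beta}/2$ integers $n\in(3b,4b]$ satisfy
\begin{equation}\label{eq:short}
|S_n-S_{n-w}|\le4K\sqrt w\qquad\text{for all }1\le w<b.
\end{equation}
\end{lem}

\begin{proof}
Going backwards from $X_n$, cut the observations into blocks of lengths $1,2,4,\dots$. For $n\in(3b,4b]$ and $0\le j<i$, let
\[
E_{n,j}=\Big\{\max_{1\le l\le2^j}\big|S_{n-2^j+1}-S_{n-2^j+1-l}\big|\le K2^{j/2}\Big\},
\qquad E_n=\bigcap_{j<i}E_{n,j}.
\]
The event $E_{n,j}$ involves only the observations with indices from $n-2^{j+1}+2$ to $n-2^j+1$. For fixed $n$ these events are independent. By Fact~\ref{fact:max}, each has a probability $p_j\ge2^{-\beta}$. Hence $\pi:=\Prob(E_n)=\prod_{j<i}p_j\ge b^{-\beta}$.

A window of length $w<b$ ending at $n$ meets only the blocks $j\le\log_2w$. On $E_n$ its absolute sum is at most $K\sum_{j\le\log_2w}2^{j/2}\le4K\sqrt w$. So $E_n$ implies \eqref{eq:short}.

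Let $Y=\sum_{3b<n\le4b}\mathbf 1_{E_n}$, so that $\E Y=b\pi\ge b^{1-\beta}$. Take $n'\le n$ in this range, and put $d=n-n'$ and $j_d=\lfloor\log_2(d+1)\rfloor\le i$. The events $E_{n,j}$ with $j<j_d$ involve only indices larger than $n'$. Therefore
\[
\Prob(E_{n'}\cap E_n)\le\pi\prod_{j<j_d}p_j\le\pi^22^{\beta(i-j_d)}\le\pi^2\Big(\frac{2b}{d+1}\Big)^\beta.
\]
The average of $(2b/(|n-n'|+1))^{1/2}$ over all $b^2$ ordered pairs is at most
\[
\frac2b\sum_{l=1}^b\sqrt{2b/l}\le\sqrt{32}.
\]
Since $2\beta\le1$, Jensen's inequality gives $\E Y^2\le32^\beta(\E Y)^2$. Take $R_i=\{Y\ge\E Y/2\}$ and apply Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Put $c=\sqrt{2h}$ and $\zeta=\inf\{k\ge1:|S_k|>c\sqrt k\}$. Reversing the order of $X_1,\dots,X_n$ shows that
\[
q_n:=\Prob(U_n\le h)=\Prob(\zeta>n),\qquad\text{so}\qquad Q_{n-1}=\E[\zeta\wedge n].
\]

(a) Here $c<1$. Let $\xi=\zeta\wedge n$. Then $|S_\xi|\le c\sqrt\xi+|X_\xi|$ and $\E X_\xi^4\le\E\sum_{k\le\xi}X_k^4=3\E\xi$. Fact~\ref{fact:wald} and Minkowski's inequality give
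\[
(1-c)\sqrt{\E\xi}\le(\E X_\xi^2)^{1/2}\le(3\E\xi)^{1/4}.
\]
Hence $\sum_nq_n\le3/(1-c)^4$, and there are almost surely finitely many low times.

Choose $n_0\ge1$ with $\sum_{n\ge n_0}q_n\le1/2$. With probability at least $1/2$ we have $U^{[1]}_{n-1}>h$ for all $n>n_0$. This event is independent of $\{X_1^2>8hn_0\}$. By \eqref{eq:restart} and \eqref{eq:first}, the two events together imply $U_n>h$ for all $n\ge1$.

(b) Here $c\ge1$. If $\E\zeta$ were finite, Fact~\ref{fact:wald} would give $\E\zeta=\E S_\zeta^2>c^2\E\zeta$, which is impossible. So $Q_n\to\infty$. Applying Fact~\ref{fact:wald} to $\zeta\wedge n$ gives
\[
Q_{n-1}\ge c^2\,\E[\zeta\mathbf 1\{\zeta\le n\}]=c^2(Q_{n-1}-nq_n).
\]
With $a=1-1/c^2\in[0,1)$, this reads $q_n\ge aQ_{n-1}/n$. Hence
\[
Q_n\ge(1+a/n)Q_{n-1}\ge(1+1/n)^aQ_{n-1},
\]
and $Q_0=1$ gives $Q_n\ge(n+1)^a$.

For $0\le i\le n$, let $Y_i$ be the number of $j\in[n]$ with $U_j^{[i]}\le h$. It is independent of $U_i$ and has the law of $Y_0$. If $U_i\le h$ and $Y_i<k$, then by \eqref{eq:restart} the time $i$ is one of the last $k$ low times in $\{0,\dots,n\}$. Thus
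\[
\sum_{i=0}^n\mathbf 1\{U_i\le h,\ Y_i<k\}\le k.
\]
Taking expectations gives $Q_n\Prob(Y_0<k)\le k$. Letting $n\to\infty$ shows that there are almost surely infinitely many low times. Together with (a), this gives $\liminf_nU_n=1/2$.

(c) For $c\ge1$, let $F_c$ be the set of $w\in C[0,3]$ for which some $s\in[1,3]$ satisfies
\[
|w(s)-w(s-u)|\le c\sqrt u\qquad\text{for all }u\in[0,1].
\]
By compactness of $[1,3]$, each $F_c$ is closed in the uniform norm, and $F_c\downarrow F_1$ as $c\downarrow1$. By Fact~\ref{fact:bb} and time reversal, $F_1$ has Wiener measure zero. Define $\rho\in(0,1/4)$ by $1-2\rho=2^{-\theta}$. Fix $c>1$ such that $F_c$ has Wiener measure less than $\rho$, and put $h=c^2/2$.

For $b=2^i$, let $B_i$ be the event that some $n\in(2b,4b]$ satisfies $|S_n-S_{n-k}|\le c\sqrt k$ for all $k\in[b]$. The square root is concave, so on $B_i$ the linearly interpolated path $s\mapsto(S_{b+bs}-S_b)/\sqrt b$ lies in $F_c$. By Donsker's theorem and the portmanteau theorem, there is $i_0\ge1$ with $\Prob(B_i)\le\rho$ for all $i\ge i_0$.

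Let $C_i=\bigcap_{i_0\le j\le i}B_j^c$, which is the whole space for $i<i_0$. We show that $\Prob(C_i)\ge(1-2\rho)\Prob(C_{i-1})$, by the induction used for the Lov\'asz local lemma. This is trivial for $i<i_0$. For $i\ge i_0$, the event $B_i$ depends only on $X_{b+1},\dots,X_{4b}$, so it is independent of $C_{i-2}$. The induction hypothesis and $1-2\rho\ge1/2$ give
\[
\Prob(B_i\cap C_{i-1})\le\rho\,\Prob(C_{i-2})\le2\rho\,\Prob(C_{i-1}),
\]
which completes the induction.

Take $i=\lfloor\log_2n\rfloor$. Then $\Prob(C_i)\ge2^{-\theta i}\ge n^{-\theta}$, and on $C_i$ there is no low time in $(2^{i_0+1},n]$. The event $\{X_1^2>8h\,2^{i_0+1}\}$ is independent of $C_i$. By \eqref{eq:first}, it excludes low times in $[2^{i_0+1}]$. Let $c_\theta$ be its probability.

(d) It suffices to treat large $N$. Choose $\beta\le\alpha/4$ so small that $\rho:=4(32^\beta-1)$ satisfies $2\sqrt\rho\le2^{-4A/\alpha}$. Take $K$ and $R_i$ from Lemma~\ref{lem:rich}. Let $r$ be the largest integer with $2^r<N$, and let $\ell=\lceil\alpha r/4\rceil$. Consider the $\ell$ scales $i=r-1-\ell,\dots,r-2$. Their events $R_i$ are independent, so the probability that at least $\ell/2$ of them fail is at most
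\begin{equation}\label{eq:bad1}
2^\ell\rho^{\ell/2}\le2^{-Ar}.
\end{equation}

To control long windows, put $V_i=2^{-i/2}\max_{k\le2^i}|S_k|$. Let $O_0=|X_1|$ and, for $j\ge1$,
\[
O_j=2^{-j/2}\max_{2^{j-1}<k\le2^j}|S_k-S_{2^{j-1}}|.
\]
Then $V_i\le\sum_{j\le i}2^{-(i-j)/2}O_j$, so $\sum_{i=0}^rV_i\le4\sum_{j=0}^rO_j$. The $O_j$ are independent, and $\sup_j\E e^{O_j}<\infty$ by Fact~\ref{fact:max}. By Markov's inequality there is $K'$, depending only on $A$, with
\begin{equation}\label{eq:bad2}
\Prob\Big(\sum_{i=0}^rV_i>K'r\Big)\le2^{-Ar}.
\end{equation}

Outside the two exceptional events, $R_i$ holds for more than $\ell/2$ of our scales. One of these scales has $V_{i+2}\le2K'r/\ell\le8K'/\alpha$. Fix it, and let $b=2^i$. Every window of length at least $b$ among the first $4b$ observations has score at most $4V_{i+2}$. Hence every $n\in(3b,4b]$ that satisfies \eqref{eq:short} is $h$-low, where
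\[
\sqrt{2h}=\max\{4K,\,32K'/\alpha\}.
\]
These times are less than $N$. Since $b\ge N^{1-\alpha/4}/8$, their number is at least $N^{1-\alpha/2}/16$, which exceeds $N^{1-\alpha}$ for large $N$. The probabilities in \eqref{eq:bad1} and \eqref{eq:bad2} sum to at most $2^{A+1}N^{-A}$.
\end{proof}

\subsection{Responsive Rule Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Define $\alpha\in(0,1/4)$ by $1/(1-4\alpha)=1+\delta$. Let $h=h_\delta$ be the level given by Proposition~\ref{prop:floor}(d) for this $\alpha$ and $A=1+1/\alpha$. Below, $C$ and $t_0$ are sufficiently large constants that depend only on $\delta$ and $p$. Let $t\ge t_1:=\lceil\max\{t_0,\Lambda^{1+\delta}\}\rceil$ and put $n_t=t^{1-2\alpha}/M$. Then
\[
\max\{M,\mu^{-2}\}\le\Lambda\le t^{1-4\alpha},\qquad\mu^2n_t\ge t^{2\alpha}.
\]

\emph{Step 1: $\Prob(N_t^{(1)}<n_t)\le Ct^{-3}$.}
We have $t/(4M)\ge t^{4\alpha}/4$. By Proposition~\ref{prop:floor}(d) and a union bound, the following holds outside an event of probability at most $CMt^{-4}\le Ct^{-3}$. For every $m\ge2$ and every $N\ge t/(4M)$, stream $m$ has at least $N^{1-\alpha}$ low times in $\{0,\dots,N-1\}$.

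Suppose this holds and $N_t^{(1)}<n_t\le t/2$. The unchanged streams with $N_t^{(m)}\ge t/(4M)$ account for at least $t/4$ steps. Also $N^{1-\alpha}\ge Nt^{-\alpha}$ for $N\le t$. So at least
\[
x:=t^{1-\alpha}/4
\]
steps $s\le t$ read a stream whose statistic at time $s-1$ was at most $h$. Each such step either explores, or exploits and so has $T_{s-1}\le h$. Let $K_t$ be the number of useful steps up to time $t$, and let $L_t=\#\{0\le s<t:T_s\le h\}$. We have shown that $K_t+L_t\ge x$.

Let $s_1$ be the first time $s$ with $T_s\le h$, and let $s_{i+1}$ be the first such time $s\ge s_i+3$. Say that trial $i$ succeeds if $s_i=\infty$ or if one of the steps $s_i+1,s_i+2,s_i+3$ is useful. Given the earlier trials, it succeeds with probability at least $p$. Put $j=\lfloor x/6\rfloor\ge x/12$. If $K_t+L_t\ge x$ and $K_t<px/24$, then $L_t>3j$, so $s_{j+1}<t$. The first $j$ trials are then complete by time $t$, and fewer than $pj/2$ of them succeeded. By Fact~\ref{fact:chernoff}, this has probability at most $e^{-px/96}$.

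It remains to consider $K_t\ge2y$, where $y=px/48$. Then either at least $y$ steps read stream $1$, or at least $y$ steps explore. The streams chosen on successive exploration steps can be taken from an independent uniform sequence. Outside an event of probability $e^{-y/(8M)}$, its first $\lceil y\rceil$ terms contain stream $1$ at least $y/(2M)$ times. In both cases,
\[
N_t^{(1)}\ge\frac{y}{2M}=\frac{p\,t^{1-\alpha}}{384M}\ge n_t,
\]
a contradiction. Since $x/M\ge t^{3\alpha}/4$, both exponential error terms are at most $Ct^{-3}$.

\emph{Step 2: the leader and its maximizing window.}
By symmetry take $\mu>0$, and write $S_n$ for $S_n^{(1)}$. Let $\kappa$ be the last $n\ge1$ with $|S_n/n-\mu|>\mu/4$, or $0$ if there is none. Then
\[
\Prob(\kappa\ge n_t)\le\sum_{n\ge n_t}2e^{-n\mu^2/32}\le2(1+32\mu^{-2})e^{-t^{2\alpha}/32}\le Ct^{-3}.
\]
By this bound, Step 1 and \eqref{eq:omega}, the event
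\[
\mathcal G_t=\Omega_t\cap\{\kappa<n_t\le N_t^{(1)}\}
\]
has $\Prob(\mathcal G_t^c)\le Ct^{-3}$.

Work on $\mathcal G_t$ and put $N=N_t^{(1)}$. Then $\mu\sqrt N\ge t^\alpha>7u_t$. The full window of stream $1$ has score at least $\mu\sqrt N-u_t>6u_t$. Therefore $M_t=1$ and $T_t\ge\log t$. A window of length less than $N/2$ has score at most $\mu\sqrt{N/2}+u_t<\mu\sqrt N-u_t$. So the maximizing index $k$ satisfies $k\le N/2$.

We claim that $k\le\kappa$. Otherwise both $S_k/k$ and $S_N/N$ lie in $[3\mu/4,5\mu/4]$, and hence $S_N>S_k>0$. Since $k$ is a maximizer, $(S_N-S_k)/\sqrt{N-k}\ge S_N/\sqrt N$. This rearranges to
\[
\frac{S_k}{k}\le\frac{S_N/N}{1+\sqrt{1-k/N}}\le\frac{5\mu/4}{1+2^{-1/2}}<\frac{3\mu}{4},
\]
a contradiction.

\emph{Step 3: the time $t_*$.}
Let $t_*$ be the smallest $t\ge t_1$ such that $\mathcal G_s$ holds for all $s\ge t$. Then $\Prob(t_*>t)\le Ct^{-2}$ for $t\ge t_1$, so $\E t_*\le C\Lambda^{1+\delta}$. For $t\ge t_*$, Step 2 gives $M_t=1$, $T_t\ge\log t$, and a maximizing index $k\le\kappa<N_{t_*}^{(1)}$. The first $k$ observations of stream $1$ were thus read by time $t_*$, so $\hat\nu_t\le t_*$.
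\end{proof}

\begin{lem}\label{lem:reset}
For every $h>0$, an age rule is $(h,p)$-responsive with
\[
p=g(2)\,\big(\Phi(c+1)-\Phi(c)\big)\,\Phi(-4(c+1)),\qquad c=\sqrt{2h}.
\]
\end{lem}

\begin{proof}
Suppose $T_t\le h$. If step $t+1$ is not useful, it reads an unchanged stream $m$. With probability $\Phi(c+1)-\Phi(c)$ the observation lies in $(c,c+1]$. Then $m$ is the unique leader. Every window of length $j$ ending at this observation has absolute sum at most
\[
c+1+c\sqrt{j-1}\le\sqrt2\,(c+1)\sqrt j.
\]
If step $t+2$ is not useful either, it reads stream $m$ again. With probability $\Phi(-4(c+1))$ the new observation $y$ exceeds $4(c+1)$. A window of length $j+1\ge2$ ending at $y$ then has absolute sum at most
\[
y+\sqrt2\,(c+1)\sqrt j<y\big(1+(\sqrt2-1)\sqrt j\big)\le y\sqrt{j+1}.
\]
So $m$ still leads, and its unique best window consists of $y$ alone. Hence $\hat\nu_{t+2}=t+1$, and step $t+3$ explores with probability $g(2)$.
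\end{proof}

\subsection{Level Rule Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Under a level rule, only the stream read last can have a statistic above $h$. Time therefore splits into visits, and the $k$th visit to a stream ends at its $k$th positive low time. The visited streams are taken from a uniform i.i.d.\ sequence that is independent of the data.

(a) With probability at least $1/2$, the first visit goes to an unchanged stream. By Proposition~\ref{prop:floor}(a), it then lasts forever with a positive probability that depends only on $h$. On this event $A_\tau\ne1$. Now use \eqref{eq:wrong} and $\tau\ge W$.

(b) Let $V\ge1$ be the number of low times $n\ge0$ of stream $1$. Then
\[
\E V\le1+\sum_{n\ge1}\Prob\big(|S_n^{(1)}|\le\sqrt{2hn}\big)<\infty.
\]
The $V$th visit to stream $1$, if it begins, never ends. For $m\ge2$, let $V_m$ be the number of occurrences of $m$ in the uniform sequence before the $V$th occurrence of $1$. Then $\E V_m=\E V$, and $V_m$ is independent of the data of stream $m$. Stream $m$ is visited at most $V_m$ times. If it is read more than $n$ times in total, it thus has fewer than $V_m$ low times in $[n]$. Proposition~\ref{prop:floor}(b) gives
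\[
\Prob\Big(\sup_tN_t^{(m)}>n\Big)\le\E V/Q_n\to0.
\]
So almost surely the unchanged streams are read finitely often. For all large $\lambda$, their total count equals $\tau-\sigma^{(1)}$. Then \eqref{eq:lln} gives $\tau/\lambda\to2/\mu^2$.

We also have $N_\tau^{(m)}\le\sigma^{(m)}$. Let $n_0=\lceil2\Gamma\rceil$. By \eqref{eq:sigma}, for every $j\ge1$,
\[
\frac{\E W}{M-1}\le\E V\sum_{n<jn_0}\frac1{Q_n}+2^{1-j}n_0.
\]
For fixed $j$ the sum is $o(\Gamma)$, because $Q_n\to\infty$. Letting $j\to\infty$ gives $\E W=o(\Gamma)$. Taking instead $j=\lceil\log_2\Gamma\rceil$, and using $Q_n\ge(n+1)^{1-1/(2h)}$, gives $\E W=O((\Gamma\log\Gamma)^{1/(2h)})$. Both bounds pass to $\Delta$ by \eqref{eq:excess}.

(c) Apply Proposition~\ref{prop:floor}(c) with $\theta=\eta/4$, and call the resulting level $h'$. Let $h\le h'$. We have $\tau>n$ if the first visit goes to an unchanged stream whose statistics $U_1,\dots,U_n$ all lie in $(h',\lambda)$. By \eqref{eq:sigma},
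\[
\Prob(\tau>n)\ge\tfrac12\big(c_\theta n^{-\theta}-n/\Gamma\big).
\]
Take $n=\lfloor\Gamma^{1-2\theta}\rfloor$. For large $\lambda$ the right side is at least $c_\theta\Gamma^{-\theta}/4$, so $\E\tau\ge c_\theta\Gamma^{1-3\theta}/4$. Since $D=O(\log\Gamma)$, the claim follows.

(d) Take $h_\delta$ from Proposition~\ref{prop:stable}. A level rule with $h\ge h_\delta$ is $(h_\delta,1)$-responsive. If $t\ge t_*$ and $t>e^h$, then $M_t=1$ and $T_t>h$, so $A_{t+1}=1$. Thus $W\le t_*+e^h+1$, and \eqref{eq:excess} completes the proof.
\end{proof}

\subsection{Clock Rule Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:clock}]
Let $\pi>0$ be the probability that an unchanged stream has $U_j>1/4$ for all $j\ge1$; see Proposition~\ref{prop:floor}(a). Let
\[
q=\min_{|x|\le1/3}\Prob\big(|x+X_1^{(1)}|\le1/3\big)\in(0,1).
\]
Fix $J\ge0$. With probability at least $q^J$ we have $|S_j^{(1)}|\le1/3$ for all $j\le J$. In that case $U_j^{(1)}\le2/9<1/4$ for all $j\le J$.

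For $n\le\infty$, let $J_n$ be the number of exploration steps up to time $n$ that read stream $1$. Let $\mathcal T$ be the event that all of the following hold:
\begin{itemize}
\item $A_1\ne1$ and $J_n\le J$;
\item stream $A_1$ has $U_j>1/4$ for all $j\ge1$;
\item stream $1$ has $U_j<1/4$ for all $j\le J$.
\end{itemize}
The pair $(A_1,J_n)$ is independent of the data, so
\begin{equation}\label{eq:trap}
\Prob(\mathcal T)\ge\pi q^J\,\Prob(A_1\ne1,\ J_n\le J).
\end{equation}
On $\mathcal T$, induction on $t$ shows that stream $1$ is not the leader at any time $1\le t\le n$. It is therefore read only on exploration steps, and at most $J$ times.

(a) Take $n=\infty$, and choose $J$ so that the right side of \eqref{eq:trap} is positive. For $\lambda>1/4$ we have $A_\tau\ne1$ on $\mathcal T$. Now apply \eqref{eq:wrong}.

(b) Take $n=\lfloor\sqrt\lambda\rfloor$. For large $\lambda$, an alarm by time $n$ requires a centred window with score at least $\sqrt\lambda$. Hence $\Prob(\tau\le n)\le2Mn^2e^{-\lambda/2}$. Uniformly over rules,
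\[
\E W\ge\E[n-N_n^{(1)}]-o(1).
\]
Let $J=4\E J_n$. By symmetry, $\E[n-N_n^{(1)}]\ge(M-1)J/4$. By symmetry and Markov's inequality, $\Prob(A_1\ne1,\ J_n\le J)\ge1/2-1/4$. With \eqref{eq:trap} this gives
\[
\E[n-N_n^{(1)}]\ge\tfrac14\max\big\{(M-1)J,\ \pi q^J(n-J)\big\}.
\]
If $J\le\log n/(2\log(1/q))$, the second term in the maximum is at least $\pi\sqrt n/2$ for large $\lambda$. Otherwise the first is at least $(M-1)\log n/(2\log(1/q))$. The claim follows from \eqref{eq:excess}.

(c) Here $J_t$ is a sum of independent indicators, with mean $a\log t+O(1)$ as $t\to\infty$. By Fact~\ref{fact:chernoff}, $N_t^{(1)}\ge(a/4)\log t$ outside an event of probability $O(t^{-a/8})$. In that case $\mu^2N_t^{(1)}\ge50\log t>(2u_t)^2$, so $M_t=1$ on $\Omega_t$. Hence $\sum_t\Prob(M_t\ne1)<\infty$. Adding the exploration steps and using Jensen's inequality gives
\[
\E W\le O(1)+aM(1+\log\E\tau).
\]
Since $\E\tau\le D+\E W<\infty$, it follows that $\E\tau=O(\lambda)$ and $\Delta\le\E W=O(\log\lambda)$.
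\end{proof}

\subsection{Age Rule Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:age}]
By Lemma~\ref{lem:reset}, Proposition~\ref{prop:stable} applies with a value of $p$ that depends only on $\delta$ and $g(2)$. As in \cite{khh}, we split $W$ into exploitation and exploration steps. At most $t_*$ exploitation steps read an unchanged stream. Since $\{\tau\ge t\}\in\mathcal F_{t-1}$, the exploration steps contribute
\[
\frac{M-1}{M}\,\E\sum_{t=1}^\tau\epsilon_t
\]
to $\E W$. The function $g$ is nonincreasing. So $\epsilon_t\ge g(t)$ for all $t$, and $\epsilon_t\le g(t-t_*)$ for $t>t_*$. Therefore
\[
H(\tau)\le\sum_{t=1}^\tau\epsilon_t\le t_*+H(\tau),
\]
and
\[
0\le\E W-\frac{M-1}{M}\E H(\tau)\le2\E t_*\le C\Lambda^{1+\delta}.
\]
Finally, $H(\tau)\le\tau$ and $\E\tau\le D+\E W<\infty$ give $\E W\le\E\tau\le M(D+2\E t_*)$. By \eqref{eq:excess}, $0\le\E W-\Delta=O(D^2/\Gamma)\to0$.
\end{proof}

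\begin{proof}[Proof of Corollary~\ref{cor:age}]
(a) Suppose $g(2)>0$. Since $\tau\uparrow\infty$ almost surely as $\lambda\to\infty$, we have $\E H(\tau)\uparrow\sum_kg(k)$. The claim then follows from Theorem~\ref{thm:age} and \eqref{eq:excess}. Now suppose $g(2)=0$. Almost surely $\hat\nu_{t-1}\le t-2$ for all $t\ge2$, so no step after the first explores. Theorem~\ref{thm:clock}(a) then shows that $\Delta$ is unbounded.

(b) Here $H(n)\le\frac32Mn^{2/3}$, and $H(n)-\frac32Mn^{2/3}$ is bounded in $n$. Theorem~\ref{thm:age}, Jensen's inequality and $\E\tau=O(D)$ give $\E W=O(D^{2/3})$. By \eqref{eq:loss},
\[
\E|\tau-\sigma^{(1)}|\le\E W+\big(D-\E N_\tau^{(1)}\big)=o(D).
\]
With \eqref{eq:lln}, this shows that $\tau/D\to1$ in $L^1$. Hence $\E\tau^{2/3}\sim D^{2/3}$, and Theorem~\ref{thm:age} gives
\[
\Delta=\big(\tfrac32+o(1)\big)(M-1)D^{2/3}.\qedhere
\]
\end{proof}

\end{document}
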